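# Dynamic Games with Many Players Beyond Decreasing Returns: Existence, Approximation, and a Sharp Boundary for Ladder Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adlakha, Johari and Weintraub gave conditions under which an anonymous discounted stochastic game on $\mathbb Z_+^d$ has stationary equilibria (SE), all of them light-tailed and nearly optimal in large finite games. Their conditions include monotone, separable transitions and gains from higher states that vanish at infinity. We prove stronger conclusions from weaker hypotheses. We assume continuity, polynomial payoff growth, increments with an exponential moment, and that avoiding decline is costly. Separability is dropped, and monotonicity is needed only if returns in some directions are left unrestricted. If states depreciate with probability bounded away from zero, marginal returns need not vanish. It suffices that, uniformly in the population state, they grow subexponentially and the levels within logarithmic distance of a sizable return have density zero. Then SE exist, possibly in randomized strategies, obey a common exponential tail bound, and have the asymptotic Markov equilibrium property. The density condition is sharp. For a nondecreasing profit that depends on the population through a factor lying between two positive constants, it is necessary and sufficient for an SE to exist in every depreciating two-action ladder.

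## 1. Introduction

Markov perfect equilibria of stochastic games with many players can rarely be computed. The usual substitute is *stationary equilibrium* (SE), in which each player optimizes against a fixed distribution of rivals, and that distribution reproduces itself (Hopenhayn 1992). On an unbounded state space this substitute needs justification, because players may choose to grow forever.

Adlakha, Johari and Weintraub (2015), henceforth AJW, supplied one. Their Corollary 1 and Theorem 2 give conditions on primitives under which SE exist, are light-tailed, and have the *asymptotic Markov equilibrium* (AME) property. (Numbering refers to their version of November 2011.) Their central condition is that the gain from a higher state vanishes at infinity. On the strength of examples, they suggest that this roughly separates industries that fragment from industries that concentrate.

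We ask two questions. First, *which of these hypotheses are needed?* Second, *where exactly does the boundary lie?* Our results are as follows.

1. *Existence of SE.* We keep AJW's continuity and payoff growth conditions, and a weaker form of their requirement that maintaining a high state be costly. We remove bounded increments (an exponential moment suffices), separability of the kernel, and monotonicity of the increments. Monotonicity of the kernel can also be removed if returns are measured in all directions. Under depreciation, we replace vanishing returns by returns that are *rare* in the sense of density. We obtain existence and exponential tails (Theorem 1). AJW's hypotheses are a special case (Proposition 6).

2. *Approximation.* Under the same hypotheses every SE has the AME property. It holds against history-dependent deviations and uniformly over the set of SE (Theorem 2 and Corollary 1).

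3. *The boundary.* For nondecreasing profits on a one-dimensional ladder, rarity of returns is necessary and sufficient for best responses to be uniformly stable under every depreciating technology. For profits with a bounded multiplicative interaction, it is also necessary and sufficient for existence under every such technology. If technologies without depreciation are allowed, the exact condition is AJW's (Theorem 3).

In particular, the growth rate of profits does not locate the boundary. A profit asymptotic to $x^\theta$, with $\theta>1$, that rises in steps of length $(\log x)^\chi$ yields fragmentation in every depreciating ladder exactly when $\chi>1$.

The mechanism is simple. A player who discounts responds to a return of size $r$ only within distance of order $\log r$, and elsewhere lets the state decline. With depreciation, a level at which the player invests can inflate stationary probabilities by at most a constant factor. A density-zero set of such levels cannot offset geometric decay at all the others.

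Section 2 reviews related work and Section 3 sets out the model. Section 4 presents examples. Sections 5, 6 and 7 treat existence, approximation and necessity. Section 8 returns to the examples, Section 9 concludes, and the appendices contain the remaining proofs.

## 2. Related Work

Existence of SE on compact state spaces goes back to Jovanovic and Rosenthal (1988); see also Light and Weintraub (2022). On noncompact spaces, Saldi, Başar and Raginsky (2018) construct nonstationary equilibria, for which long-run stability is not required. The average-cost results of Biswas (2015) and Saldi (2019) impose ergodicity conditions under all stationary policies. Light (2026) proves existence of SE on noncompact spaces with finite-dimensional interactions, assuming tail control of the relevant invariant distributions. In our setting some policies may be transient, and tail control is what must be derived from the primitives.

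The AME property and its link to light tails are due to Weintraub, Benkard and Van Roy (2008, 2011). Yardim, Goldman and He (2024) give rates for finite Lipschitz models. We assume only continuity and give no rate.

The closest work is AJW. We take from it the model, the fixed-point scheme, the mixing argument for convexity, and the deviation that cuts back once and then copies the original actions. Our drift estimates follow Hajek (1982) and Meyn and Tweedie (1993), and we order distributions by couplings as in Kamae, Krengel and O'Brien (1977). The new elements are the density condition, the order-dependent measurement of returns, a Lyapunov function that tolerates infinitely many levels of positive drift, and the converse. That function is modeled on the classical product formula for birth–death chains.

## 3. Preliminaries and Definitions

### 3.1 Stochastic Game Model

*States and actions.* There are $m$ players, with states in $X=\mathbb Z_+^d$ and actions in a subset $A$ of a Euclidean space. We write $|x|$ for the $\ell^1$ norm and $\mathbf e_k$ for the unit vectors.

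*Population states.* Let $\mathfrak F$ be the set of distributions on $X$. A player's population state is the empirical distribution of the other $m-1$ players. Fix $p>0$ and put
$$\varphi(x)=(1+|x|)^p,\qquad \|f\|=\sum_x\varphi(x)|f(x)|,\qquad \mathfrak F_p=\{f\in\mathfrak F:\|f\|<\infty\}.$$
On distributions, this norm induces the same topology as AJW's $1$-$p$ norm.

*Payoffs and transitions.* A player at $x$ who takes action $a$ and faces $f$ earns $\pi(x,a,f)$, and moves to $y$ with probability $P(y|x,a,f)$. Moves are conditionally independent across players. Payoffs are discounted by $\beta\in(0,1)$. The drift of coordinate $\ell$ is
$$\operatorname{dr}_\ell(x,a,f)=\sum_y(y_\ell-x_\ell)P(y|x,a,f).$$

### 3.2 Stationary Equilibrium

An *oblivious strategy* $\mu$ assigns to each state $x$ a distribution $\mu(\cdot|x)$ on $A$. It induces the kernel $P_\mu(y|x,f)=\int P(y|x,a,f)\,\mu(da|x)$.

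Let $\mathcal P(f)$ be the set of oblivious strategies that are optimal from every initial state when the population state is frozen at $f$. Let $\Phi(f)$ be the set of distributions invariant under $P_\mu(\cdot|\cdot,f)$ for some $\mu\in\mathcal P(f)$.

**Definition 1.** A pair $(\mu,f)$ is an SE if $\mu\in\mathcal P(f)$ and $f$ is invariant under $P_\mu(\cdot|\cdot,f)$.

Thus SE distributions are the fixed points of $\Phi$.

### 3.3 Approximation

Suppose player 1 starts at $x$, while the others start with empirical distribution $h$ and independently follow $\mu$. Let $\Gamma_m(x,h,\mu)\ge0$ be the supremum of player 1's gain from replacing $\mu$ by any randomized, history-dependent strategy.

**Definition 2.** An SE $(\mu,f)$ has the *AME property* if $\Gamma_m(x,f^{(m)},\mu)\to0$ almost surely for every $x$. Here $f^{(m)}$ is the empirical distribution of $m-1$ independent draws from $f$.

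**Definition 3.** A game is *fragmenting* if it has an SE, every SE has the AME property, and there are $\lambda_*,C_*>0$ such that every SE distribution satisfies
$$\sum_x e^{\lambda_*|x|}f(x)\le C_*.\tag{1}$$

Under (1), the largest of $m$ firms drawn from $f$ exceeds size $(3/\lambda_*)\log m$ with probability at most $C_*m^{-2}$.

## 4. Preview of Results and Motivating Examples

In this section $d=1$ and $\pi(x,a,f)=u(x,f)-ca$ with $c>0$. Call the profit $u$ *admissible* if it is continuous in $f\in\mathfrak F_p$ and polynomially bounded in $x$, uniformly in $f\in\mathfrak F$. A convenient sufficient condition for rare returns is
$$\lim_{n\to\infty}\ \sup_{f\in\mathfrak F}\ \frac1n\sum_{k<n}\log\Big(1+\big(u(k+1,f)-u(k,f)\big)^+\Big)=0.\tag{2}$$

### 4.1 Dynamic Oligopoly with Spillovers

*Transition dynamics.* We use the quality dynamics of Pakes and McGuire (1994), with spillovers that fade as the quality gap widens. A firm invests $a\in[0,\bar a]$, and its effective investment is
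$$\hat a=a+\gamma s(x,f),\qquad s(x,f)=\sum_{z\ge1}\zeta(z)f(x+z),$$
where $\zeta\ge0$ and $\zeta(z)\to0$. Quality rises by one with probability $(1-\delta)\alpha\hat a/(1+\alpha\hat a)$. If $x\ge1$, it falls by one with probability $\delta/(1+\alpha\hat a)$. Otherwise it is unchanged. Here $\alpha>0$ and $0<\delta<1$.

**Proposition 1.** *If $u$ is admissible and satisfies (2), this game is fragmenting for every $\gamma\ge0$, and its SE strategies are pure.*

*Discussion.* Since $\log(1+r)\le r$, condition (2) holds for every nondecreasing profit with $\sup_f[u(n,f)-u(0,f)]=o(n)$. No concavity is involved. An example is the rank-order prize $u(x,f)=\Pi(\sum_{y\le x}f(y))$, with $\Pi$ continuous and strictly increasing. AJW's condition fails for this prize, because the gain from one step is $\Pi(1)-\Pi(0)$ whenever $f$ is concentrated at $x+1$.

### 4.2 Increasing Returns in Steps

A *ladder* has $A=\{0,1\}$ and an investment cost $c>0$. Under action $a$, the state moves up by one with probability $p_a$, moves down by one with probability $q_a$, and otherwise stays put. A downward move at $0$ is suppressed. We require
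$$0<p_0\le p_1,\qquad q_1\le q_0,\qquad p_0<q_0.$$
The ladder is *depreciating* if $q_1>0$.

Fix $\theta>1$ and $\chi\ge0$. Let $n_0=3$ and $n_{j+1}=n_j+\lceil(\log n_j)^\chi\rceil$. Put $v=1$ below $n_0$ and $v=n_j^\theta$ on $[n_j,n_{j+1})$, so that $v(x)/x^\theta\to1$.

**Proposition 2.** *Let $u(x,f)=\psi(f)v(x)$, where $\psi$ is continuous on $\mathfrak F_p$ and lies between two positive constants. If $\chi>1$, every depreciating ladder is fragmenting. If $\chi\le1$, some depreciating ladder has no SE.*

### 4.3 Constant Returns

For a fixed technology, the theory also finds the critical slope of a linear profit.

**Proposition 3.** *Fix a ladder with $p_1\ge q_1>0$. Let $u(x,f)=bx+u_0(x,f)$, where $b\ge0$ and $u_0$ is admissible, nondecreasing in $x$, and satisfies (2). Put*
$$b^*=\frac{c(1-\beta)}{\beta\,(p_1-q_1+q_0-p_0)}.$$
*The game is fragmenting if $b<b^*$, and has no SE if $b>b^*$.*

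## 5. Theory: Existence

We use the Kakutani–Fan–Glicksberg theorem. It states that a correspondence from a nonempty compact convex subset of a Banach space to itself has a fixed point, provided it has a closed graph and nonempty convex values.

### 5.1 Closed Graph and Convexity

**Assumption 1 (Continuity).**

1. *Compact actions.* The set $A$ is compact.
2. *Light increments.* There are $\lambda_0>0$ and $M\ge1$ with $\sum_y e^{\lambda_0|y-x|}P(y|x,a,f)\le M$ for all $x,a,f$.
3. *Payoff growth.* There are $C_0,\nu\ge1$ with $|\pi(x,a,f)|\le C_0(1+|x|)^\nu$ for all $x,a,f$.
4. *Continuity.* For all $x,y$, the functions $\pi(x,a,f)$ and $P(y|x,a,f)$ are continuous in $a$ for each $f\in\mathfrak F$, and jointly continuous on $A\times\mathfrak F_p$.

**Proposition 4.** *Under Assumption 1, $\Phi$ has convex values and its graph is closed in $\mathfrak F_p\times\mathfrak F_p$.*

### 5.2 Compactness

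A *direction set* is a nonempty subset $D$ of $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Write $x'\preceq x$ if $x-x'$ is a finite, possibly empty, sum of elements of $D$, with repetition allowed. Two distributions are ordered by $\preceq$ if they have a coupling that is ordered almost surely. Three choices are useful.

- If $D$ contains all $2d$ directions, any two distributions are ordered, and the ordering requirements below are vacuous.
- If $D=\{\mathbf e_1,\dots,\mathbf e_d\}$, we obtain the usual stochastic order.
- If $D=\{\mathbf e_\ell\}$, only coordinate $\ell$ may differ. This suits a firm with independently managed products.

**Definition 4.** A family of sets $S(f)\subset\mathbb Z_+$, indexed by $f\in\mathfrak F$, is *bounded* if its union is finite. It is *sparse* if $\sup_f|S(f)\cap[0,n)|=o(n)$.

Coordinate $\ell$ *depreciates* if there is $\rho>0$ such that $P(\{y:y_\ell<x_\ell\}|x,a,f)\ge\rho$ for all $a,f$ and all $x$ with $x_\ell$ sufficiently large.

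A family is *$\ell$-negligible* if it is bounded, or if it is sparse and coordinate $\ell$ depreciates.

The union of two $\ell$-negligible families is $\ell$-negligible.

**Assumption 2.** For each coordinate $\ell$, there are a direction set $D$, a number $\epsilon>0$, and a positive sequence $\kappa$ with $\kappa(n+1)/\kappa(n)\to1$, such that the following hold.

1. *Comparability.* If $x'\preceq x$, then $P(\cdot|x',a,f)\preceq P(\cdot|x,a,f)$ for all $a,f$.

2. *Costly maintenance.* There is an $\ell$-negligible family $E(f)$ with the following property. Whenever $x_\ell\notin E(f)$ and $\operatorname{dr}_\ell(x,a,f)>-\epsilon$, some action $a'$ satisfies
$$P(\cdot|x,a',f)\preceq P(\cdot|x,a,f),\qquad \pi(x,a',f)\ge\pi(x,a,f)+\kappa(x_\ell).$$

3. *Rare returns.* Define
$$r(k,f)=\frac1{\kappa(k)}\sup\Big\{\big(\pi(x+z,a,f)-\pi(x,a,f)\big)^+:\ x_\ell=k,\ z\in D,\ x+z\in X,\ a\in A\Big\},$$
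with $\sup\emptyset=0$. The sequence $\bar r(k)=\sup_f r(k,f)$ is finite and satisfies $\log(1+\bar r(k))=o(k)$. For every $\eta>0$, the family
$$B_\eta(f)=\{n:\ r(k,f)>\eta\,e^{|n-k|}\text{ for some }k\}\tag{3}$$
is $\ell$-negligible.

Part 2 says that a player who is not declining can save $\kappa$ by cutting back. Part 3 measures returns in units of this saving. The set $B_\eta(f)$ consists of the levels within distance $\log(r/\eta)$ of a return of size $r$. When $d=1$, the growth condition on $\bar r$ follows from Assumption 1.3, because $|\log\kappa(k)|=o(k)$.

**Proposition 5.** *Under Assumptions 1 and 2, $\Phi(f)$ is nonempty for every $f\in\mathfrak F$. Moreover, there are $\lambda_*,C_*>0$, independent of $f$, such that every element of $\Phi(f)$ satisfies (1).*

### 5.3 Summary of Results

**Theorem 1 (Existence).** *Under Assumptions 1 and 2, an SE exists, and all SE distributions satisfy (1) with common constants. If the maximizer in Bellman's equation is always unique, SE strategies are pure.*

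*Proof.* Let $\mathfrak C$ be the set of distributions satisfying (1). It is nonempty and convex. Any sequence in $\mathfrak C$ has a pointwise convergent subsequence. By (1), the tails $\sum_{|x|>n}\varphi(x)f(x)$ are uniformly small, so the subsequence converges in norm. Its limit lies in $\mathfrak C$ by Fatou's lemma. Hence $\mathfrak C$ is compact.

Propositions 4 and 5 now give a fixed point of $\Phi$ in $\mathfrak C$. Any SE has $f\in\Phi(f)\subset\mathfrak C$. The last assertion follows from Lemma 1 in Appendix A. ∎

For comparison, AJW impose Assumption 1 with bounded increments. Their Assumption 4 adds the following conditions.

- **(J1)** For each $z\in\mathbb Z_+^d$, $\limsup_{|x|\to\infty}\sup_{a,f}[\pi(x+z,a,f)-\pi(x,a,f)]\le0$.
- **(J2)** The coordinates move independently, given $x,a,f$.
- **(J3)** Each coordinate of the next state is stochastically nondecreasing in $x$ and in $a$.
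- **(J4)** Each coordinate increment is stochastically nonincreasing in $x$, and $\sup_f\operatorname{dr}_\ell(x,a,f)$ is continuous in $a$.
- **(J5)** There are a compact $A'\subset A$, an integer $K'$, and a continuous strictly increasing $\kappa_0$ with $\kappa_0(0)=0$, with two properties. For all $x,f$ and $a\notin A'$, some $a'\in A'$ with $a'\le a$ raises $\pi(x,\cdot,f)$ by at least $\kappa_0(\|a-a'\|_\infty)$. Also, $\sup_{a\in A',f}\operatorname{dr}_\ell(x,a,f)<0$ whenever $x_\ell\ge K'$.

**Proposition 6.** *Assumption 1 and (J1)–(J5) imply Assumption 2, with all the families bounded.*

Thus no depreciation is needed to recover AJW's result on $\mathbb Z_+^d$. Their convexity hypotheses either allow mixing over finitely many actions or make the Bellman maximizer unique (their Proposition 7). Theorem 1 covers both cases.

## 6. Theory: Approximation

**Theorem 2 (AME).** *Suppose Assumption 1 holds. Let $(\mu_m,f_m)$ be SE whose distributions lie in a compact subset of $\mathfrak F_p$. Let $h_m$ be empirical distributions of $m-1$ states with $\|h_m-f_m\|\to0$. Then $\Gamma_m(x,h_m,\mu_m)\to0$ for every $x$.*

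**Corollary 1.** *Under Assumptions 1 and 2, the game is fragmenting, and Theorem 2 applies to every sequence of SE.*

*Proof.* All SE distributions lie in the compact set $\mathfrak C$. Fix one of them, $f$. By (1), $\varphi$ has a finite fourth moment under $f$. So the sample means of $\varphi$, and of each indicator $\mathbf 1_{\{y\}}$, deviate from their expectations by any fixed amount with probability $O(m^{-2})$. The Borel–Cantelli and Scheffé lemmas give $\|f^{(m)}-f\|\to0$ almost surely. Now apply Theorem 2. ∎

The proofs of Theorem 1 and Corollary 1 use Assumption 2 only through the conclusion of Proposition 5.

## 7. Theory: Necessity

Call a game *stable* if $\Phi(f)\ne\emptyset$ for all $f\in\mathfrak F$ and $\bigcup_f\Phi(f)$ is tight.

**Theorem 3 (Boundary).** *Fix $\beta\in(0,1)$ and an admissible profit $u$ that is nondecreasing in $x$. Let $r(k,f)=u(k+1,f)-u(k,f)$, and define $B_\eta$ by (3).*

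*(a) Every depreciating ladder is stable if and only if $B_\eta$ is sparse for every $\eta>0$.*

*(b) Every ladder is stable if and only if $\sup_f r(k,f)\to0$ as $k\to\infty$.*

*(c) Suppose $u(x,f)=\psi(f)v(x)$ with $0<\psi_-\le\psi\le\psi_+<\infty$. Then (a) and (b) remain true with "is stable" replaced by "has an SE", or by "is fragmenting".*

Part (b) shows that sparse families cannot be admitted without depreciation. The next result shows that the ordering requirement cannot simply be deleted when returns are measured only upward.

**Proposition 7.** *There is a game with $d=1$ and no SE that satisfies Assumption 1 and, with $D=\{+1\}$, all of Assumption 2 except the requirement $P(\cdot|x,a',f)\preceq P(\cdot|x,a,f)$.*

## 8. Examples Revisited

We take $D=\{+1\}$ and constant $\kappa$ throughout. By Lemma 2 in Appendix A, condition (2) makes every $B_\eta$ sparse.

### 8.1 Dynamic Oligopoly with Spillovers

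*Proof of Proposition 1.* Assumption 1 is immediate. The state depreciates because $\hat a$ is bounded. Comparability holds because the upward probability at $x$ is at most $1-\delta$, while the downward probability at $x+1$ is at most $\delta$.

The sum $\sum_{x<n}s(x,f)$ is an average of sums of $\zeta$ over at most $n$ distinct arguments. It is therefore $o(n)$, uniformly in $f$. By Markov's inequality, the family
$$E(f)=\{0\}\cup\{x:\gamma s(x,f)>\delta/(4\alpha)\}$$
is sparse. For $x\ge1$ the drift is $\alpha\hat a/(1+\alpha\hat a)-\delta$. If $x\notin E(f)$ and the drift exceeds $-\delta/2$, then $\hat a>\delta/(2\alpha)$, so $a>\delta/(4\alpha)$. The action $a'=0$ lowers the next state stochastically and saves at least $c\delta/(4\alpha)$. Thus Assumption 2 holds and Corollary 1 applies.

Up to a constant, the Bellman objective is $-ca+C\,\alpha\hat a/(1+\alpha\hat a)$, where $C$ depends on $x$ and $f$. It is strictly decreasing if $C\le0$ and strictly concave if $C>0$. So its maximizer is unique. ∎

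### 8.2 Increasing Returns in Steps

*Proof of Proposition 2.* Below $n$ there are $O(\sqrt n+n/(\log n)^\chi)$ jumps, and each contributes $O(\log n)$ to the sum in (2). So (2) holds when $\chi>1$.

Let $\chi\le1$. The step $[n_j,n_{j+1})$ has length at most $2\log n_j$, and the return at its last level is at least $\psi_-n_j^{\theta-1}$, where $\psi_-=\inf\psi$. Hence $B_{\psi_-}(f)$ contains at least a fraction $\min\{1,(\theta-1)/2\}$ of every step, and is not sparse. Both claims now follow from Theorem 3(c). ∎

### 8.3 Constant Returns

*Proof of Proposition 3.* We use potential-based reward shaping (Ng, Harada and Russell 1999). Let $\Psi(x)=bx/(1-\beta)$ and
$$\tilde\pi(x,a,f)=\pi(x,a,f)+\beta\sum_yP(y|x,a)\Psi(y)-\Psi(x)=u_0(x,f)-ca+\frac{\beta b}{1-\beta}\operatorname{dr}(x,a).$$
Subtracting $\Psi$ from the original value function solves Bellman's equation for $\tilde\pi$, with the same maximizers. So the two games have the same $\Phi$.

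Let $b<b^*$. At $x\ge1$, switching to action $0$ raises $\tilde\pi$ by $c(1-b/b^*)>0$. The increments of $\tilde\pi$ in $x$ are at most those of $u_0$. Thus the shaped game satisfies Assumption 2 with $E=\{0\}$ and $\epsilon=q_0-p_0$. The conclusion of Proposition 5 therefore holds for the original game, which is then fragmenting.

Let $b>b^*$. We use the notation of Appendix D. By induction on $k$, inequality (10) gives $\Lambda(n)\ge b(1+\beta+\dots+\beta^k)$ for $n\ge k$. By (11), investing is strictly optimal at all large $n$. By (12), an invariant distribution is then eventually nondecreasing, so it eventually vanishes. By (12) again it vanishes everywhere, which is impossible. ∎

## 9. Conclusions

When maintenance is costly and states depreciate, fragmentation is guaranteed as long as the levels near sizable returns have density zero. Profits may grow at any polynomial rate. Three limitations suggest further work.

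1. *Fixed technologies.* Theorem 3 is a worst-case statement over one-dimensional ladders. For a given technology we find an exact threshold only in Proposition 3.
2. *Exact equilibria.* Like AJW, we show that SE strategies are nearly optimal in large games. We do not describe exact Markov perfect equilibria.
3. *Richer interactions.* We do not treat entry, exit, or coupling through actions.

## References

Adlakha, S., R. Johari, G. Y. Weintraub. 2015. Equilibria of dynamic games with many players: Existence, approximation, and market structure. *J. Econom. Theory* 156, 269–316. arXiv:1011.5537.

Biswas, A. 2015. Mean field games with ergodic cost for discrete time Markov processes. arXiv:1510.08968.

Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 502–525.

Hopenhayn, H. 1992. Entry, exit, and firm dynamics in long run equilibrium. *Econometrica* 60, 1127–1150.

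Jovanovic, B., R. Rosenthal. 1988. Anonymous sequential games. *J. Math. Econom.* 17, 77–87.

Kamae, T., U. Krengel, G. O'Brien. 1977. Stochastic inequalities on partially ordered spaces. *Ann. Probab.* 5, 899–912.

Light, B. 2026. Computing and learning stationary mean field equilibria with low-dimensional interactions: Algorithms and applications. arXiv:2502.12024.

Light, B., G. Y. Weintraub. 2022. Mean field equilibrium: Uniqueness, existence, and comparative statics. *Oper. Res.* 70, 585–605.

Meyn, S., R. Tweedie. 1993. *Markov Chains and Stochastic Stability*. Springer.

Ng, A., D. Harada, S. Russell. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. *Proc. ICML*.

Pakes, A., P. McGuire. 1994. Computing Markov-perfect Nash equilibria: Numerical implications of a dynamic differentiated product model. *RAND J. Econom.* 25, 555–589.

Saldi, N. 2019. Discrete-time average-cost mean-field games on Polish spaces. arXiv:1908.08793.

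Saldi, N., T. Başar, M. Raginsky. 2018. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56, 4256–4287.

Weintraub, G. Y., C. L. Benkard, B. Van Roy. 2008. Markov perfect industry dynamics with many firms. *Econometrica* 76, 1375–1411.

Weintraub, G. Y., C. L. Benkard, B. Van Roy. 2011. Industry dynamics: Foundations for models with an infinite number of firms. *J. Econom. Theory* 146, 1965–1994.

Yardim, B., A. Goldman, N. He. 2024. When is mean-field reinforcement learning tractable and relevant? *Proc. AAMAS*. arXiv:2402.05757.

## Appendix A. Existence and AME: Preliminary Lemmas

Assumption 1 is in force in Appendices A–C. A *controlled path* is a process $(x_t,a_t,g_t)$, adapted to some filtration, in which $x_0$ is deterministic and $x_{t+1}$ has conditional law $P(\cdot|x_t,a_t,g_t)$. Jensen's inequality and iterated conditioning give
$$\mathbb E\,e^{\lambda|x_t-x_0|}\le M^{t\lambda/\lambda_0}\qquad(0\le\lambda\le\lambda_0).\tag{4}$$

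Let $W(x)=(c_W+|x|)^\nu$, where $c_W\ge\max\{1,\nu/\lambda_0\}$ is so large that $\bar\beta=\beta M^{\nu/(c_W\lambda_0)}<1$. Since $W(y)\le W(x)e^{\nu|y-x|/c_W}$, we have
$$\beta\sum_yP(y|x,a,f)W(y)\le\bar\beta W(x),\qquad \beta^t\,\mathbb E\,W(x_t)\le\bar\beta^tW(x_0).\tag{5}$$
Put $C_1=C_0/(1-\bar\beta)$ and
$$\omega(x,g,g')=\sup_a\Big\{|\pi(x,a,g)-\pi(x,a,g')|+C_1\sum_yW(y)\,|P(y|x,a,g)-P(y|x,a,g')|\Big\}.$$

**Lemma 1.**

*(a) There is $C_2$ with $\omega(x,g,g')\le C_2W(x)$. For fixed $x$, $\omega(x,g,g')\to0$ as $g$ and $g'$ tend to a common limit in $\mathfrak F_p$.*

*(b) For each $f\in\mathfrak F$, Bellman's equation has a unique solution $V_f$ with $V_f/W$ bounded, and $|V_f|\le C_1W$. For each $x$, the regret*
$$\Delta(x,a,f)=V_f(x)-\pi(x,a,f)-\beta\sum_yP(y|x,a,f)V_f(y)\ \ge0$$
*vanishes for some $a$ and is jointly continuous on $A\times\mathfrak F_p$.*

*(c) For every controlled path and every $f$,*
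$$\Big|\mathbb E\sum_t\beta^t\big[\pi(x_t,a_t,g_t)+\Delta(x_t,a_t,f)\big]-V_f(x_0)\Big|\le\mathbb E\sum_t\beta^t\omega(x_t,g_t,f).\tag{6}$$
*In particular, $V_f$ is the optimal value against $f$, and $\mu\in\mathcal P(f)$ if and only if $\int\Delta(x,a,f)\mu(da|x)=0$ for all $x$.*

*Proof.* (a) The bound follows from (5) and Assumption 1.3. For fixed $x$, Assumption 1.2 makes the tails of $\sum_yW(y)P(y|x,a,f)$ small uniformly in $a,f$. So the continuity in Assumption 1.4 also holds for $P(\cdot|x,a,f)$ in the $W$-weighted $\ell^1$ norm. Compactness of $A$ gives the limit.

(b) By (5), the Bellman operator is a $\bar\beta$-contraction in the norm $\sup|F|/W$, and it preserves the ball of radius $C_1$. Its iterates from $0$ converge to $V_f$ in this norm, uniformly in $f$. By induction, using the tail bound in (a) and compactness of $A$, each iterate is continuous in $f\in\mathfrak F_p$ at every $x$. Hence so is $V_f(x)$, and $\Delta$ is jointly continuous. For any $f\in\mathfrak F$, $\Delta$ is continuous in $a$, so its infimum $0$ is attained.

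(c) By (5), the series $\sum_t\beta^t\,\mathbb E[V_f(x_t)-\beta V_f(x_{t+1})]$ converges absolutely and telescopes to $V_f(x_0)$. The conditional expectation of the bracket differs from $\pi(x_t,a_t,g_t)+\Delta(x_t,a_t,f)$ by at most $\omega(x_t,g_t,f)$. This proves (6). Taking $g_t=f$ gives the final assertions. ∎

The next lemma shows that the base of the exponential in (3) is immaterial. For $\sigma>0$, let
$$B_{\sigma,\eta}(f)=\{n:\ r(k,f)>\eta\,e^{\sigma|n-k|}\text{ for some }k\}.$$

**Lemma 2.** *Suppose $\bar r$ is finite and $\log(1+\bar r(k))=o(k)$. Fix $\eta>0$.*

*(a) If $B_{\sigma,\eta}$ is bounded for one $\sigma$, it is bounded for all $\sigma$. The same holds for sparseness.*

*(b) If $\bar r(k)\to0$, then $B_\eta$ is bounded.*

*(c) If $\sup_f\sum_{k<n}\log(1+r(k,f))=o(n)$, then $B_\eta$ is sparse.*

*Proof.* Put $R_k=\log^+(r(k,f)/\eta)$. Then
$$B_{\sigma,\eta}(f)=\bigcup_k\{n:|n-k|<R_k/\sigma\},$$
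and $\sup_fR_k$ is finite and $o(k)$. So the family is bounded exactly when $\sup_fR_k=0$ for all large $k$. This proves (b) and the first half of (a).

Fix $\sigma,\sigma'>0$. For large $N$, uniformly in $f$, we have $R_k\le\sigma'k/2$ for $k\ge2N$, and $R_k\le\sigma N$ for $k<2N$. The first bound shows that only indices $k<2N$ contribute to $B_{\sigma',\eta}(f)\cap[0,N)$. The second gives
$$U:=\bigcup_{k<2N}\{n:k\le n<k+R_k/\sigma\}\subset B_{\sigma,\eta}(f)\cap[0,3N).$$
Split $U$ into maximal runs of consecutive integers. Each $k<2N$ with $R_k>0$ lies in a run $J$ with $|J|\ge R_k/\sigma$. Its interval of radius $R_k/\sigma'$ then lies within distance $(\sigma/\sigma')|J|$ of $J$. Summing over runs,
$$|B_{\sigma',\eta}(f)\cap[0,N)|\le(1+2\sigma/\sigma')\,|B_{\sigma,\eta}(f)\cap[0,3N)|.$$
This completes (a). Finally, for large $N$,
$$|B_\eta(f)\cap[0,N)|\le\sum_{k<2N,\ R_k>0}(1+2R_k)\le C_\eta\sum_{k<2N}\log(1+r(k,f)),$$
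because $(1+2\log(r/\eta))/\log(1+r)$ is bounded on $r>\eta$. This proves (c). ∎

## Appendix B. Existence: Proof

### B.1 Closed Graph and Convexity: Proof

*Proof of Proposition 4.* Let $g_i$ be invariant for $\mu_i\in\mathcal P(f)$, $i=1,2$, and let $g=tg_1+(1-t)g_2$ with $0<t<1$. Where $g(x)>0$, set
$$\mu(\cdot|x)=\frac{tg_1(x)\mu_1(\cdot|x)+(1-t)g_2(x)\mu_2(\cdot|x)}{g(x)}.$$
Elsewhere set $\mu=\mu_1$. Then $\mu$ has zero regret, and adding the two invariance equations shows that $g$ is invariant for $\mu$.

Next let $f_k\to f$ and $g_k\to g$ in $\mathfrak F_p$, with $g_k$ invariant for $\mu_k\in\mathcal P(f_k)$. Along a subsequence, $\mu_k(\cdot|x)$ converges weakly to some $\mu(\cdot|x)$ for every $x$. The functions $\Delta(x,\cdot,f_k)$ and $P(y|x,\cdot,f_k)$ converge uniformly on $A$. Hence $\mu\in\mathcal P(f)$ and $P_{\mu_k}(y|x,f_k)\to P_\mu(y|x,f)$. Since $g_k\to g$ in $\ell^1$, the invariance equations pass to the limit. ∎

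### B.2 Compactness: Proof

Suppose Assumption 2 holds, and fix a coordinate $\ell$.

**Lemma 3.** *There is an $\ell$-negligible family $S(f)$ such that, if $x_\ell\notin S(f)$ and $\Delta(x,a,f)=0$, then $\operatorname{dr}_\ell(x,a,f)\le-\epsilon$.*

*Proof.* Choose $\sigma\in(0,\lambda_0/6]$ with $\beta_1=\beta M^{6\sigma/\lambda_0}<1$. Since $\kappa(n+1)/\kappa(n)\to1$, there is $C_\sigma$ with $\kappa(k)\le C_\sigma e^{\sigma|k-n|}\kappa(n)$ for all $k,n$. Put
$$\eta=\sigma(1-\beta_1)/C_\sigma,\qquad S(f)=E(f)\cup B_{\sigma,\eta}(f).$$
By Lemma 2, $S$ is $\ell$-negligible.

Suppose $n=x_\ell\notin S(f)$, $\Delta(x,a,f)=0$, and $\operatorname{dr}_\ell(x,a,f)>-\epsilon$. Take $a'$ from Assumption 2.2, and fix a zero-regret action $a^*(y)$ at each state $y$.

We construct two controlled paths $y_t$ and $y'_t$ from $x$, both facing $f$. At time $0$ they use $a$ and $a'$ respectively. At each time $t\ge1$ both use $a_t=a^*(y_t)$. By Assumptions 2.1 and 2.2, the transitions can be coupled step by step so that $y'_t\preceq y_t$ for all $t$. By (6), the first path earns $V_f(x)$ and the second earns at most $V_f(x)$.

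Let $Z_t=|y_t-x|+|y'_t-x|$. Since $y'_t\preceq y_t$, the set $D$ contains $\mathbf e_j$ whenever $(y_t-y'_t)_j>0$, and $-\mathbf e_j$ whenever $(y_t-y'_t)_j<0$. So one can walk from $y'_t$ to $y_t$ in at most $Z_t$ steps from $D$, without leaving the box they span.

Each step starts at a point whose $\ell$th coordinate $k$ satisfies $|k-n|\le Z_t$. Because $n\notin B_{\sigma,\eta}(f)$, that step raises the payoff by at most
$$\kappa(k)r(k,f)\le C_\sigma\eta\,\kappa(n)\,e^{2\sigma Z_t}.$$
Using $Z_t\le e^{\sigma Z_t}/\sigma$, we obtain
$$\pi(y_t,a_t,f)-\pi(y'_t,a_t,f)\le(1-\beta_1)\,\kappa(n)\,e^{3\sigma Z_t}.$$
By Cauchy–Schwarz and (4), $\beta^t\,\mathbb Ee^{3\sigma Z_t}\le\beta_1^t$. The second path therefore loses at most $\beta_1\kappa(n)$ in total over the times $t\ge1$. It gains at least $\kappa(n)$ at time $0$. So it earns more than $V_f(x)$, a contradiction. ∎

**Lemma 4.** *There are $\lambda,C>0$ with the following property. For every $f\in\mathfrak F$ and $\mu\in\mathcal P(f)$, there is $L:\mathbb Z_+\to\mathbb R_+$ with $L(0)=0$ and*
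$$\sum_yP_\mu(y|x,f)L(y_\ell)-L(x_\ell)\le C-e^{\lambda x_\ell/2}\qquad\text{for all }x.$$

*Proof.* Choose $K\ge1$ as follows. If $S$ is bounded, take $K$ with $S(f)\subset[0,K)$ for all $f$, and set $\rho=1$. Otherwise take $K$ so that the depreciation bound holds for $x_\ell\ge K$.

*Step 1: constants.* Fix $x$, put $n=x_\ell$, and let $\xi$ be the increment of coordinate $\ell$ under $P_\mu(\cdot|x,f)$. Assumption 1.2 gives $\mathbb E[\xi^2e^{\lambda_0|\xi|/2}]\le C_3:=8M/\lambda_0^2$. Set
$$\lambda=\min\{1,\lambda_0/2,\epsilon/C_3\},\qquad H(z)=\frac{e^{\lambda z}-1}{e^\lambda-1},\qquad G=\frac M{e^\lambda-1}.$$
We always have $\mathbb EH(\xi)^+\le G$. If $n\notin S(f)$, then $\mathbb E\xi\le-\epsilon$ by Lemma 3. The inequalities $e^s-1\le s+s^2e^{|s|}/2$ and $e^\lambda-1\le2\lambda$ then give $\mathbb EH(\xi)\le-\epsilon/4$.

*Step 2: the function.* Let $\tau=\rho e^{-\lambda}/(G+\epsilon/4)$, which lies in $(0,1)$. Define
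$$N(j)=|S(f)\cap[K,j]|,\qquad w(j)=e^{\lambda j}\tau^{N(j)},\qquad L_0(n)=\sum_{j<n}w(j).$$
The slope $w$ grows geometrically, but is cut by the factor $\tau$ at each exceptional level. Since $e^{-\lambda j}w(j)$ is nonincreasing, $w(j)\le e^{\lambda(j-n)}w(n)$ for $j\ge n$, and the reverse inequality holds for $j\le n$. Summing gives
$$L_0(n+z)-L_0(n)\le w(n)H(z)\qquad\text{for all integers }z\ge-n.\tag{7}$$

*Step 3: the drift.* Let $Q=\mathbb E[L_0(n+\xi)-L_0(n)]$. There are three cases.

- If $n\notin S(f)$, then (7) gives $Q\le-\epsilon w(n)/4$.
- If $n\in S(f)$ and $n\ge K$, then $\xi\le-1$ with probability at least $\rho$. On that event $L_0$ falls by at least $w(n-1)=e^{-\lambda}w(n)/\tau$. Using (7) on the complement gives $Q\le w(n)(G-\rho e^{-\lambda}/\tau)=-\epsilon w(n)/4$.
- If $n<K$, then $Q\le Gw(n)$ and $w(n)\le e^{\lambda K}$.

In every case,
$$Q\le(G+\epsilon/4)e^{\lambda K}-\epsilon w(n)/4.$$
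Finally, $N(n)=o(n)$ uniformly in $f$. So $w(n)\ge c_1e^{\lambda n/2}$ for some $c_1>0$ independent of $f$. Take $L=4L_0/(\epsilon c_1)$. ∎

*Proof of Proposition 5.* Fix $f$ and $\mu\in\mathcal P(f)$, which is nonempty by Lemma 1. Write $P$ for $P_\mu(\cdot|\cdot,f)$. Let $\mathcal L(x)=\sum_\ell L_\ell(x_\ell)$, with $L_\ell$ and $\lambda_\ell$ from Lemma 4. Put $\lambda_*=\min_\ell\lambda_\ell/(2d)$ and $U(x)=e^{\lambda_*|x|}$. Then $P\mathcal L-\mathcal L\le C_*-U$, with $C_*$ independent of $f$ and $\mu$. Iterating,
$$\frac1T\sum_{t<T}P^tU(x)\le C_*+\frac{\mathcal L(x)}T.\tag{8}$$
Hence the averages $\frac1T\sum_{t<T}P^t(0,\cdot)$ are tight. Any limit point is invariant, so $\Phi(f)\neq\emptyset$.

Now let $g$ be any invariant distribution of $P$. By (8), for every $k>0$,
$$\sum_xg(x)\min\{U(x),k\}\le\sum_xg(x)\min\{C_*+\mathcal L(x)/T,\ k\}.$$
Let $T\to\infty$ and then $k\to\infty$ to obtain (1). ∎

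### B.3 Comparison with AJW: Proof

*Proof of Proposition 6.* Fix $\ell$ and take $D=\{\mathbf e_1,\dots,\mathbf e_d\}$. Coupling each coordinate separately, (J2) and (J3) give comparability. They also show that $a'\le a$ implies $P(\cdot|x,a',f)\preceq P(\cdot|x,a,f)$.

The function $a\mapsto\sup_f\operatorname{dr}_\ell(K'\mathbf e_\ell,a,f)$ is continuous by (J4), and negative on the compact set $A'$ by (J5). So there are $\epsilon,\delta_0>0$ such that it is at most $-\epsilon$ within distance $\delta_0$ of $A'$. By (J4), it bounds $\operatorname{dr}_\ell(x,a,f)$ from above whenever $x_\ell\ge K'$.

At such a state, an action with drift above $-\epsilon$ is therefore at distance at least $\delta_0$ from $A'$. Then (J5) gives Assumption 2.2 with $E=[0,K')$ and $\kappa\equiv\kappa_0(\delta_0)$.

By (J1) and Assumption 1.3, $\bar r$ is bounded and tends to $0$. Lemma 2(b) gives Assumption 2.3. ∎

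## Appendix C. AME: Proof

It suffices to prove Theorem 2 along subsequences on which $f_m$ converges, say to $f$. Then also $h_m\to f$. Fix any sequence of strategies for player 1. Let $x_t$ be that player's state and $g_t$ the empirical distribution of the others, suppressing the index $m$.

**Lemma 5.** *For every $t$, $\|g_t-f\|\to0$ in probability as $m\to\infty$.*

*Proof.* We first control the tails. For a player $j\ne1$, put $Y_j=\varphi(x_{j,t}-x_{j,0})\ge1$. Then $\varphi(x_{j,t})\le\varphi(x_{j,0})Y_j$, and (4) gives $\mathbb EY_j^2\le c_t$ for a constant $c_t$. If $\varphi(x_{j,t})>T^2$, then $Y_j>T$ or $\varphi(x_{j,0})>T$. Averaging over $j$ gives
$$\limsup_m\ \mathbb E\sum_{\varphi(y)>T^2}\varphi(y)g_t(y)\le c_t\Big(\frac{\|f\|}T+\sum_{\varphi(y)>T}\varphi(y)f(y)\Big).\tag{9}$$
The right side tends to $0$ as $T\to\infty$. So it is enough to show that $g_t(y)\to f(y)$ in probability for each $y$.

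We use induction on $t$; the case $t=0$ is given. A rival at state $z$ faces the population state
$$g_t^z=g_t+\frac{\mathbf 1_{\{x_t\}}-\mathbf 1_{\{z\}}}{m-1}.$$
Set $g_t^z=g_t$ if no rival is at $z$. By the induction hypothesis and (4), $\|g_t^z-f\|\to0$ in probability for each $z$.

Given the history through the time-$t$ states, $g_{t+1}(y)$ is an average of $m-1$ independent indicators. Its conditional variance is at most $1/(m-1)$, and its conditional mean is $\sum_zg_t(z)P_{\mu_m}(y|z,g_t^z)$. Since $f_m(y)=\sum_zf_m(z)P_{\mu_m}(y|z,f_m)$, this mean differs from $f_m(y)$ by at most
$$\|g_t-f\|+\|f_m-f\|+\sum_zf(z)\min\{1,\omega(z,g_t^z,f_m)\}.$$
This tends to $0$ in probability, by Lemma 1(a) and dominated convergence. ∎

*Proof of Theorem 2.* For a finite set $F\subset X$,
$$\mathbb E\,\omega(x_t,g_t,f_m)\le\sum_{z\in F}\mathbb E\,\omega(z,g_t,f_m)+C_2\,\mathbb E[W(x_t);\,x_t\notin F].$$
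The sum tends to $0$ by Lemmas 1(a) and 5. By (4), the last term is small for large $F$, uniformly in $m$. So the left side tends to $0$ for each $t$. By (5) and dominated convergence, the right side of (6), with $f_m$ in place of $f$, tends to $0$.

Regret is nonnegative, so every sequence of strategies earns at most $V_{f_m}(x)+o(1)$. The strategy $\mu_m$ has zero regret, so it earns $V_{f_m}(x)+o(1)$. Choosing strategies within $1/m$ of the supremum in $\Gamma_m$ completes the proof. ∎

## Appendix D. Necessity: Proof

Every ladder with an admissible profit satisfies Assumption 1. It also satisfies Assumptions 2.1 and 2.2, with $D=\{+1\}$, $E=\{0\}$, $\epsilon=q_0-p_0$ and $\kappa\equiv c$.

Suppose $u$ is nondecreasing, and let $r$ be its increment as in Theorem 3. Fix $f$ and put $\Lambda(n)=V_f(n+1)-V_f(n)$, with $\Lambda(-1)=0$. Value iteration preserves monotonicity, so $\Lambda\ge0$. Let $a$ be optimal at $n$. Using the same action at $n+1$ gives
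$$\Lambda(n)\ge r(n,f)+\beta\big[p_a\Lambda(n+1)+(1-p_a-q_a)\Lambda(n)+q_a\Lambda(n-1)\big].\tag{10}$$
The advantage of action $1$ over action $0$ at $n$ is
$$\beta\big[(p_1-p_0)\Lambda(n)+(q_0-q_1)\Lambda(n-1)\big]-c.\tag{11}$$
Let an oblivious strategy have upward and downward probabilities $p(n)\ge p_0>0$ and $q(n)$, and let $g$ be invariant for it. Summing the invariance equations over $[0,n]$ gives
$$g(n)p(n)=g(n+1)q(n+1).\tag{12}$$

*Proof of Theorem 3.* All the "if" statements follow from Proposition 5 and Corollary 1, using Lemma 2(b) for part (b). We prove the converses.

*Part (a).* Suppose some $B_\eta$ is not sparse, and put $\sigma=\log(8/\beta)$. By Lemma 2(a), there are $\vartheta\in(0,1]$, integers $n_j\to\infty$, and distributions $f_j$ with
$$|B_{\sigma,\eta}(f_j)\cap[0,n_j)|\ge\vartheta n_j.$$
Consider the depreciating ladder with
$$q_0=q_1=\tfrac14,\qquad p_1=\tfrac12,\qquad p_0=\tfrac14\,2^{-\vartheta/2},\qquad c=\beta\eta/4.$$
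All four probabilities are at least $1/8$. By (10), $\Lambda(n)\ge r(n,f)$ and $\Lambda(n)\ge e^{-\sigma}\Lambda(n\pm1)$. Hence $\Lambda(n)\ge e^{-\sigma|n-k|}r(k,f)$ for all $k$. By (11), action $1$ is the only optimal action on $B_{\sigma,\eta}(f)$.

Let $g\in\Phi(f_j)$. By (12), $g(n+1)=4p(n)g(n)$. The factor $4p(n)$ always lies in $[2^{-\vartheta/2},2]$, and it equals $2$ on $B_{\sigma,\eta}(f_j)$. Thus $1\ge g(n_j)\ge2^{\vartheta n_j/2}g(0)$, and so
$$g(n)\le2^{\,n-\vartheta n_j/2}\qquad\text{for all }n.\tag{13}$$
Either some $\Phi(f_j)$ is empty, or $\bigcup_j\Phi(f_j)$ is not tight. The ladder is not stable.

*Part (b).* Suppose $r(n_j,f_j)>\eta>0$ with $n_j\to\infty$. Take
$$p_0=p_1=\tfrac14,\qquad q_0=\tfrac12,\qquad q_1=0,\qquad c=\beta\eta/2.$$
By (10) and (11), action $1$ is the only optimal action at $n_j+1$ against $f_j$, so $q(n_j+1)=0$. Applying (12) downward from $n_j$ shows that every $g\in\Phi(f_j)$ vanishes on $[0,n_j]$. The ladder is not stable.

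*Part (c).* Here $r(k,f)\ge(\psi_-/\psi_+)\,r(k,f_j)$ for all $k,f,j$. In each construction above, multiply $c$ by $\psi_-/\psi_+$. Then the states at which we showed investment to be strictly optimal against $f_j$ have that property against every $f$.

Consequently, for any $f$, an element $g\in\Phi(f)$ satisfies (13) for all $j$ in the first construction. In the second it vanishes on every $[0,n_j]$. In both cases $g=0$, which is impossible. So $\Phi(f)$ is empty for all $f$, and there is no SE. ∎

*Proof of Proposition 7.* Let $A=\{0,1\}$, $\beta=1/10$, and $\pi(x,a,f)=-\lfloor x/3\rfloor-a/100$. Action $1$ moves the state up by one. Action $0$ moves it up by two with probability $1/4$, and otherwise moves it down by one, or leaves it at $0$.

Each kernel is monotone in $x$, and $r\equiv0$. At $x\ge1$, action $0$ has drift $-1/4$, and it saves $1/100$. So all the stated hypotheses hold.

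Suppose action $0$ were optimal at $x=3j+1$. Consider playing $1$ instead and then copying the original actions and shocks. This costs $1/100$ at time $0$ and gains $\beta/4$ in expectation at time $1$. Afterward the two states differ by at most $2$, so the payoffs differ by at most $1$. The net gain is at least
$$\frac1{40}-\frac1{90}-\frac1{100}>0,$$
a contradiction.

Hence every optimal strategy plays $1$ at each state $3j+1$, and each set $\{x\ge3j+1\}$ is closed. The state rises with positive probability from everywhere, so every state is transient. No invariant distribution exists, and therefore no SE. ∎
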